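# The Error Floor in Profiling Network Agents: Exact Order for Identical Agents with Small Margins

Claude

*Autonomous unpublished manuscript*

***Abstract*—N agents act independently given a hidden network status, and each favors the actions associated with the true status. We study the error in estimating their behaviors that remains after an unlimited observation time, in the worst case over the number of states. Let γ be the margin by which the true status is favored, and let ρ bound the ratio between the prior probabilities of two states. For identical agents and γ ≤ min{γ₀, N⁻⁴}, with γ₀ an absolute constant, we prove that the best possible error has order min{N, ρ, ln(1/γ)/ln ln(1/γ)}/N. The lower bound is an explicit pair of indistinguishable networks. For nonidentical agents, we show that an average error of 4ρ/N is attainable without a margin, and that O(ln(1/γ)) agents suffice for any fixed accuracy under any prior. The worst-case error of the counting estimator, instead, does not vanish while N = o(γ⁻²).**

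## I. Introduction

An analyzer records the actions of N agents at T time instants. At each instant the agents respond independently to a network status that the analyzer cannot see. The task is to estimate each agent's distribution of actions under each status.

We take this formulation from Marano and Willett [1]; the underlying model goes back to Dawid and Skene [2]. The main structural assumption in [1] is that agents favor the true status. The estimator proposed there guesses the status by a plurality vote and then counts occurrences. It is assessed through the error $\mathrm{err}_N$ that remains when $T\to\infty$. We ask how far any estimator can lower this floor.

With K states, the floor can be removed if $N\ge 2K-1$, because the model is then identifiable [3]–[5]. Fewer agents suffice under rank assumptions [6]–[8], and sample complexities under separation are given in [9]. These results do not quantify the error when identifiability fails.

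The closest results on floors concern mixing distributions without labels. With binary actions, the floor in Wasserstein distance has order $1/N$ [10], [11]. Larger alphabets are treated in [12], with bounds that depend on the dimension of the mixture, and floors for voting functionals of binomial mixtures appear in [13]. In our problem the dimension is unrestricted, and each profile must be attributed to the right status. This attribution is what produces our lower bound. To our knowledge, the order of the floor for this problem has not been determined before.

Several ideas in the proofs come from earlier work: [14], [15] (moment matching and clustered atoms), [4], [9] (products of linear forms that vanish on unwanted components), [8] (splitting of product tensors), and [16] (partitioning of nonnegative matrices).

Section II defines the floor and Sect. III states the results. Section IV compares them with counting, and Sect. V summarizes. Complete proofs are in Appendix A.

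## II. Problem Setting

The statuses $H_1,\dots,H_T$ are independent, with a strictly positive distribution $\pi$ on $\mathcal H=\{1,\dots,K\}$. Given $H_t=j$, the actions $X_{1,t},\dots,X_{N,t}$ are independent, and $X_{i,t}$ has a strictly positive probability mass function (PMF) $p_{i,j}$ on a finite set $\mathcal X$. The columns $(X_{1,t},\dots,X_{N,t})$ are independent, with common law

$$Q_\theta=\sum_{j\in\mathcal H}\pi_j\,p_{1,j}\otimes\cdots\otimes p_{N,j},\qquad \theta=(\pi,\{p_{i,j}\}).$$

A known partition $\{\mathcal X_k\}_{k\in\mathcal H}$ of $\mathcal X$ associates actions with states. For a PMF $p$, write $p[k]=\sum_{x\in\mathcal X_k}p(x)$, and $p[G]=\sum_{k\in G}p[k]$ for $G\subseteq\mathcal H$. As in [1], we always assume

$$p_{i,j}[j]>p_{i,j}[k]\qquad\text{for all } i \text{ and all } k\ne j. \tag{1}$$

The model has *margin* $\gamma\in[0,1)$ if the two sides of (1) always differ by at least $\gamma$. Thus $\gamma=0$ means (1) alone. It has *imbalance* $\rho\in[1,\infty]$ if $\pi_j\le\rho\pi_k$ for all $j,k$. The agents are *identical* if $p_{i,j}$ does not depend on $i$.

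We use the error measure of [1, Sect. IV], which is introduced there for identical agents, and average it over the agents:

$$\mathrm{err}_{T,N}=\mathbb E\Big[\frac1N\sum_{i=1}^N\sum_{j\in\mathcal H}\pi_j\,\|\hat P_{i,j}-p_{i,j}\|_\infty\Big]. \tag{2}$$

The *error floor* is

$$\mathcal E(N,\rho,\gamma)=\sup_{K,\{\mathcal X_k\}}\ \inf_{\hat P}\ \sup_\theta\ \limsup_{T\to\infty}\ \mathrm{err}_{T,N}.$$

Here $\hat P$ ranges over all sequences of estimators, and $\theta$ over the models with identical agents, imbalance $\rho$ and margin $\gamma$. For $0<\gamma<e^{-e}$, let

$$\Lambda(\gamma)=\frac{\ln(1/\gamma)}{\ln\ln(1/\gamma)},\qquad\text{and set }\Lambda(0)=\infty .$$

## III. The Error Floor and its Order

**Theorem 1:** Let $1\le v\le N$ be integers, and let $\gamma>0$ satisfy

$$\gamma N^3\ln(eN)\le(2^{11}v)^{-9v}. \tag{3}$$

There are two models with identical agents, margin $\gamma$, $\mathcal X=\mathcal H$ and $K\le34N$ that have the same column law and the same prior, of imbalance $v$. For every $T$ and every estimator, one of them has

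$$\mathrm{err}_{T,N}\ge \frac{v}{384N}.$$

□

**Theorem 2:** Fix $N$, $K$ and the action sets. In each case below there is an estimator, depending only on these and on the stated parameters, that obeys the bound for every model of the class.

(a) For arbitrary agents, imbalance $\rho<\infty$, and condition (1) alone,
$$\limsup_{T\to\infty}\mathrm{err}_{T,N}\le 4\rho/N .$$

(b) For identical agents, any prior, and margin $\gamma>0$,
$$\limsup_{T\to\infty}\mathrm{err}_{T,N}\le 3u/N,$$
where $u>100$ solves $u\ln(u/100)=18\ln(1/\gamma)$.

(c) For arbitrary agents, any prior, margin $\gamma>0$ and $\varepsilon\in(0,1)$,
$$\limsup_{T\to\infty}\mathrm{err}_{T,N}\le3\varepsilon\quad\text{if}\quad N\ge c_0\,\varepsilon^{-4}\ln\frac{2}{\gamma\varepsilon},$$
where $c_0$ is an absolute constant. □

**Theorem 3:** There are absolute constants $c_1,c_2,\gamma_0>0$ such that, for all $N\ge1$, $\rho\in[1,\infty]$ and $0\le\gamma\le\min\{\gamma_0,N^{-4}\}$,

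$$c_1\frac{\min\{N,\rho,\Lambda(\gamma)\}}{N}\le\mathcal E(N,\rho,\gamma)\le c_2\frac{\min\{N,\rho,\Lambda(\gamma)\}}{N}.$$

□

### A. Discussion

Theorem 1 applies even to an analyzer who knows the prior and knows that the agents are identical. Its number of states is optimal up to a constant, since non-identifiability requires $K>(N+1)/2$. The two models contain almost the same profiles, but two tight clusters of profiles exchange their labels. The exchange alters the column law very slightly, and small displacements of the other profiles cancel the alteration exactly.

Theorem 2 gives two separate ways of limiting this effect. Part (a) rests on a dimension count: only a few of the ambiguous profiles can have large entries, and under a balanced prior these few weigh little. Parts (b) and (c) show that a profile with large entries can be isolated with exponential precision in $N$. That precision is enough to read its label even when the margin is tiny.

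Theorem 3 shows that, in its range, the better of (a) and (b) is optimal up to a constant. It has three consequences.

- In the setting of the experiments in [1], namely identical agents and a uniform prior, the floor under (1) lies between $1/(384N)$ and $4/N$.
- Under (1) alone and an arbitrary prior, the floor is at least $1/384$ for every $N$. No estimator has a convergence rate in $N$ that is uniform over all such models and all $K$.
- For a fixed, sufficiently small target error $\varepsilon$ and $\gamma\to0$, the number of identical agents needed under an arbitrary prior has order $\Lambda(\gamma)/\varepsilon$. By Theorem 2(c), nonidentical agents cost at most a further factor $O_\varepsilon(\ln\ln(1/\gamma))$.

We do not determine the exact order for all margins above $N^{-4}$, or for nonidentical agents under arbitrary priors. The constants are not optimized. Our estimators search over models, and we make no claim of computational efficiency.

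## IV. Comparison with the Counting Estimator

Take $\mathcal X=\mathcal H=\{1,2\}$, a uniform prior, and identical agents with

$$p_{i,1}=[0.8,\ 0.2],\qquad p_{i,2}=[(1-\gamma)/2,\ (1+\gamma)/2].$$

Let $F$ be the fraction of agents choosing action 1, and let $\hat H$ be the winner of the vote. By the law of large numbers and exchangeability, the counting estimate of $p_{i,j}(1)$ tends to $\mathbb E[F\mid\hat H=j]$ as $T\to\infty$.

Now let $N\to\infty$ with $N\gamma^2\to0$. Under status 1, $F\to0.8$ in probability and $\mathbb P(\hat H=1)\to1$. Under status 2, $F\to0.5$, and the central limit theorem gives $\mathbb P(\hat H=1)\to1/2$. The estimate of $p_{i,1}(1)$ therefore tends to $(0.8+0.25)/1.5=0.7$, and $\mathrm{err}_N\to0.05$.

The table compares this with the orders given by Theorem 3 as $N\to\infty$.

| Margin $\gamma$ | Counting, in the example | Floor, uniform prior | Floor, any prior |
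|---|---|---|---|
| $N^{-4}$ | $0.05$ | $1/N$ | $\ln N/(N\ln\ln N)$ |
| $e^{-N}$ | $0.05$ | $1/N$ | $1/\ln N$ |
| $N^{-N}$ | $0.05$ | $1/N$ | $1$ |

## V. Summary

When there are too few agents to identify the model, some profiling error survives any observation time. For identical agents and $\gamma\le\min\{\gamma_0,N^{-4}\}$, we found its worst-case order as a function of the number of agents, the prior imbalance and the margin. Counting is far from this limit. Its worst-case error stays bounded away from zero while $N=o(\gamma^{-2})$, whereas order $\ln(1/\gamma)/\ln\ln(1/\gamma)$ identical agents are necessary and sufficient for a fixed small error under an arbitrary prior.

## Appendix A: Proofs

### Proof of Theorem 1

Set

$$m=\lceil N/v\rceil,\qquad n=8vm,\qquad a=(2^{11}v)^{-8v},\qquad \sigma=\frac1{8vn}.$$

Then $m\le N$, $vm\le2N$ and $8N\le n\le16N$. We build two point sets in $[0,1]$ with equal moments, and then map them to profiles.

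*Step 1: a cluster.* For $l\in A=\{1,\dots,2m\}$, let

$$t_l=1-a-a\cos\frac{(2l-1)\pi}{4m}\in[3/4,1].$$

The Chebyshev polynomial of degree $m$ takes the value $\cos((2l-1)\pi/4)=\pm2^{-1/2}$ at $(1-a-t_l)/a$. The sign divides $A$ into two sets $A^+$ and $A^-$ of size $m$. Hence the monic polynomials $R_\pm(t)=\prod_{l\in A^\pm}(t-t_l)$ differ by a constant, of modulus $\sqrt2\,2^{1-m}a^m\le2a^m$. Moreover,

$$t_{l+1}-t_l=2a\sin\frac{l\pi}{2m}\sin\frac{\pi}{4m}\ge\frac{a\min\{l,2m-l\}}{m^2}. \tag{A.1}$$

*Step 2: exact compensation.* For $1\le k\le n$, let $s_k=(k-\frac12)\sigma$ and $J_k=[s_k-\sigma/4,\,s_k+\sigma/4]$. These intervals lie in $[0,1/(8v)]$. We claim that there are points $s'_k\in J_k$ such that

$$v\sum_{l\in A^+}f(t_l)+\sum_{k=1}^nf(s_k)=v\sum_{l\in A^-}f(t_l)+\sum_{k=1}^nf(s'_k) \tag{A.2}$$

for every polynomial $f$ of degree at most $n$.

Let $S(t)=\prod_k(t-s_k)$, and let $\tilde S$ be the quotient in the polynomial division of $SR_+^v$ by $R_-^v$. It is monic of degree $n$. The remainder has degree less than $vm$, so $SR_+^v$ and $\tilde SR_-^v$ share their $n+1$ leading coefficients. By Newton's identities, (A.2) holds with $s'_k$ the roots of $\tilde S$. It remains to locate these roots.

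The function $\tilde S-S$ is the polynomial part of $S[(R_+/R_-)^v-1]$, whose poles lie in $[0,1]$. Thus, for $t\in[0,1]$,

$$\tilde S(t)-S(t)=\frac1{2\pi \mathrm i}\oint_{|z|=2}\frac{S(z)\,[(R_+(z)/R_-(z))^v-1]}{z-t}\,dz .$$

On the contour, $|S|\le3^n$, $|R_-|\ge1$ and $|z-t|\ge1$. The bracket has modulus at most $(1+2a^m)^v-1\le4va^m$. Since $8v\le n<2^n$ and $a^m=(2^{11}v)^{-n}$,

$$|\tilde S(t)-S(t)|\le8v\,3^na^m<6^n(2^{11}v)^{-n}<(288v)^{-n}.$$

At the two endpoints of $J_k$, the polynomial $S$ has opposite signs and satisfies

$$|S|\ge\Big(\frac\sigma4\Big)^n(k-1)!\,(n-k)!\ge\Big(\frac\sigma4\Big)^n\frac{n!}{n2^{n-1}}\ge\Big(\frac{\sigma n}{36}\Big)^n=(288v)^{-n}.$$

Here we used $n!\ge(n/3)^n$ and $n2^{n-1}\le3^n$. Therefore $\tilde S$ also changes sign on each $J_k$, which proves the claim.

*Step 3: functions that assign labels.* Consider disjoint closed intervals in $[0,1]$, possibly single points, numbered from left to right. Let the gaps between them have lengths $\delta_l$ and midpoints $z_l$, and define

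$$g_k(t)=2\sum_{l<k}\frac{t-z_l}{\delta_l}.$$

If $t$ lies in interval $j$, then $2(t-z_l)/\delta_l$ is at least 1 for $l<j$ and at most $-1$ for $l\ge j$. Hence $g_j(t)\ge g_k(t)+1$ for all $k\ne j$. Subtract from each $g_k$ the average of all of them. The resulting affine functions keep this property, sum to zero, and are bounded in modulus by $2\sum_l1/\delta_l$ on $[0,1]$.

Let $g_l^A$ be these centered functions for the points $t_l$, and $g_k^B$ those for the intervals $J_k$. By (A.1), the sum of reciprocal gaps is at most $2m^2\ln(em)/a$ in the first case. It is at most $16vn^2$ in the second. Both are at most $2N^2\ln(eN)/a$, so (3) gives

$$\gamma|g_l^A|,\ \gamma|g_k^B|\le\frac1{512N}\le\frac1{32n}\quad\text{on }[0,1]. \tag{A.3}$$

*Step 4: two lines of PMFs.* Let $\mathcal X=\mathcal H$ be the disjoint union of $A$ and two copies $B_0,B_1$ of $\{1,\dots,n\}$, with $\mathcal X_k=\{k\}$. Then $K=2m+2n\le34N$. For $e\in\{0,1\}$ and $t\in[0,1]$, define

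$$r_t^e(k)=\frac1{2K}+\begin{cases}\dfrac{2^{-e}t}{4m}+\gamma g_k^A(t),&k\in A,\\[2mm] \dfrac{1-2^{-e}t}{2n}+\gamma g_k^B(t),&k\in B_e,\\[2mm] 0,&k\in B_{1-e}.\end{cases}$$

The entries are affine in $t$ and sum to one. They are positive by (A.3), because $1/(2K)\ge1/(5n)$.

To check the margins, first omit the terms containing $\gamma$ and the common term $1/(2K)$.

- At $t=t_l$, the entries in $A$ are at least $3/(32m)\ge3/(4n)$, and all others are at most $1/(2n)$.
- At $t\in J_k$, the entries in $B_e$ are at least $7/(16n)$, and all others are at most $1/(4n)$.

By (A.3), restoring the omitted terms leaves a gap of at least $1/(8n)\ge\gamma$. Step 3 orders the entries within the leading set. So $r^e_{t_l}$ favors $l\in A$ by margin $\gamma$, and for $t\in J_k$ the PMF $r_t^e$ favors $k\in B_e$ by margin $\gamma$.

*Step 5: the two models.* Give all agents the following profiles.

| States | Prior weight | Model $\theta^+$ | Model $\theta^-$ |
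|---|---|---|---|
| $l\in A^+$ | $v$ | $r^0_{t_l}$ | $r^1_{t_l}$ |
| $l\in A^-$ | $v$ | $r^1_{t_l}$ | $r^0_{t_l}$ |
| $k\in B_0$ | $1$ | $r^0_{s_k}$ | $r^0_{s'_k}$ |
| $k\in B_1$ | $1$ | $r^1_{s'_k}$ | $r^1_{s_k}$ |

The weights sum to $18vm$, so after normalization $A$ has prior probability $1/9$. For any column $(x_1,\dots,x_N)$, the function $f(t)=\prod_ir_t^e(x_i)$ is a polynomial of degree at most $N\le n$. Applying (A.2) for $e=0$ and for $e=1$ gives $Q_{\theta^+}=Q_{\theta^-}$.

For each $l\in A$, the two profiles differ in entry $l$ by $t_l/(8m)\ge3/(32m)$. Any estimator has the same law under both models. By the triangle inequality, its two errors sum to at least $\frac19\cdot\frac3{32m}=\frac1{96m}$. The larger is at least $1/(192m)\ge v/(384N)$. ∎

### Proof of Theorem 2(a)

A multiset of nonzero vectors *splits* if it can be divided into two nonempty parts whose spans intersect only in zero. We use the following result of Lovitz and Petrov [8, Theorem 4].

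> Let $E$ be a multiset of at least two nonzero product tensors with $N\ge2$ factors, and let $d_i$ be the dimension spanned by their $i$-th factors. If $\dim\operatorname{span}E\le\sum_i(d_i-1)$, then $E$ splits.

Assume $N\ge2$, since otherwise the bound is trivial. Choose a model that minimizes the $\ell_1$ distance between its column law and the empirical one, over the closure of the class. In this compact set the priors remain positive, and (1) holds with weak inequality. Almost surely, every limit point $\theta'=(\pi',\{q_{i,j}\})$ of the estimates satisfies $Q_{\theta'}=Q_\theta$. By the reverse Fatou lemma, it suffices to bound the loss in (2) for such a $\theta'$.

The $2K$ tensors $\pi_j\bigotimes_ip_{i,j}$ and $-\pi'_j\bigotimes_iq_{i,j}$ sum to zero. Split them repeatedly until no part splits. The spans of the parts form a direct sum, so each part sums to zero. In particular, each part contains tensors from both models. For a part $E$, let $d_i(E)$ be the dimension spanned by its $i$-th factors.

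Suppose that $d_i(E)=1$ for some $i$. Then all members of $E$ have the same PMF for agent $i$. This is a PMF of the true model, so it has a unique most probable cell, say $j$. Consequently $E$ consists of the two tensors labeled $j$, and $p_{i,j}=q_{i,j}$ for every $i$. Call such a part trivial.

A nontrivial part has $d_i(E)\ge2$ for all $i$. Since it does not split,

$$\sum_id_i(E)\le2\sum_i(d_i(E)-1)\le2|E|. \tag{A.4}$$

Let $M_{i,E}(k)$ be the largest probability of cell $k$ among the PMFs of agent $i$ that occur in $E$. Form a $K\times K$ matrix whose row $k$ lists the cell probabilities of a PMF attaining this maximum. The matrix is stochastic and has rank at most $d_i(E)$. Its eigenvalues have modulus at most one, so its trace satisfies

$$\sum_kM_{i,E}(k)\le d_i(E). \tag{A.5}$$

If state $j$ does not form a trivial part, both of its tensors lie in nontrivial parts. Then

$$\|p_{i,j}-q_{i,j}\|_\infty\le\max\{p_{i,j}[j],q_{i,j}[j]\}\le\sum_{E\text{ nontrivial}}M_{i,E}(j).$$

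By (A.4) and (A.5), $\sum_{i,j}\|p_{i,j}-q_{i,j}\|_\infty\le4K$. Since $\pi_j\le\rho/K$, the loss is at most $4\rho/N$. ∎

### Three Lemmas for Theorem 2(b) and (c)

The first step of Lemma 1 is a known partition argument for nonnegative matrices, usually attributed to K. Ball; see [16]. We include its proof.

**Lemma 1:** Let $r,r_1,\dots,r_K$ be strictly positive PMFs, $n\ge1$ an integer, and $h>0$. Any subset of $\mathcal H$ can be partitioned into at most $n+8/h$ groups such that:

(i) $r_k[G\setminus\{k\}]\le2/n$ for each group $G$ and each $k\in G$;

(ii) $r[G]\le h/4$, apart from at most $8/h$ *exceptional* groups, which are singletons.

*Proof:* Let $w>0$ be the stationary distribution of the stochastic matrix $(r_k[l])_{k,l}$. Color $\mathcal H$ with $n$ colors so as to minimize the sum of $w_kr_k[l]$ over ordered pairs $k\ne l$ of equal color. For each $k$,

$$\sum_{l\ne k}\big(w_kr_k[l]+w_lr_l[k]\big)\le2w_k.$$

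The color of $k$ contributes at most $2w_k/n$ to this sum, since otherwise recoloring $k$ would lower the objective. Thus (i) holds for all subsets of color classes.

Restrict the coloring to the given subset. Make each $k$ with $r[k]>h/8$ an exceptional singleton. Within each color, collect the remaining states one at a time, and close a group as soon as its $r$-mass reaches $h/8$. These groups have mass at most $h/4$. The exceptional and closed groups together number at most $8/h$, and each color leaves at most one more group. ∎

**Lemma 2:** Let $j\notin G$. Suppose that strictly positive PMFs $r_k$, $k\in G$, satisfy $r_k[j]\le r_k[k]$ and $r_k[G\setminus\{k\}]\le r_k[k]/2$. Then there is a linear form

$$\ell_G(p)=p[j]-\sum_{k\in G}\alpha_kp[k],\qquad|\alpha_k|\le2,$$

that vanishes at each $r_k$, $k\in G$. If $|G|\le1$, then $\ell_G(p)\ge\gamma$ for every PMF $p$ that favors $j$ by margin $\gamma$.

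*Proof:* Divide the equation $\ell_G(r_k)=0$ by $r_k[k]$. The system becomes $(I+Z)\alpha=y$, where $y$ has entries in $[0,1]$ and $Z\ge0$ has row sums at most $1/2$. It has a solution with $\|\alpha\|_\infty\le2$. For a singleton, $\alpha=y\in[0,1]$. For the empty group, $\ell_G(p)=p[j]$. Both cases give the last claim. ∎

For a model $\theta$, write $\tilde p_k=\frac1N\sum_ip_{i,k}$ and $\mu_j=\sum_k\pi_k\tilde p_k[j]$, so that $\sum_j\mu_j=1$. For a second model $\theta'=(\pi',\{q_{i,j}\})$, write $\Delta=\|Q_\theta-Q_{\theta'}\|_1$. Since $\mu_j$ is the expected fraction of actions in $\mathcal X_j$, we have $\mu'_j\le\mu_j+\Delta$.

**Lemma 3:** Fix $\varepsilon>0$ and a class of models. Suppose there is $B<\infty$ such that, for all $\theta,\theta'$ in the class and all $j$ with $\tilde p_j[j]\ge\varepsilon$,

$$\pi_j\max_i\|p_{i,j}-q_{i,j}\|_\infty\le\varepsilon^2\mu_j+B\Delta. \tag{A.6}$$

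Then some estimator has $\limsup_T\mathrm{err}_{T,N}\le3\varepsilon$ throughout the class.

*Proof:* Call $j$ *salient* in a model if $\tilde p_j[j]\ge\varepsilon$ and $\pi_j\ge\varepsilon(\mu_j+1/K)$. Let $\mathcal F_T$ contain the models of the class whose column law is within $T^{-1/3}$ of the empirical one in $\ell_1$. If $j$ is salient in some member of $\mathcal F_T$, output that member's profiles for state $j$. Otherwise output uniform PMFs.

The expected $\ell_1$ error of the empirical law is at most $(|\mathcal X|^N/T)^{1/2}$. So the true model belongs to $\mathcal F_T$ with probability tending to one, and we work on this event.

If a member was selected for $j$, apply (A.6) with that member as $\theta$ and the true model as $\theta'$. Every agent's error at state $j$ is at most $\varepsilon+2BKT^{-1/3}/\varepsilon$.

Otherwise $j$ is not salient in the true model. The uniform PMF is within $p_{i,j}[j]$ of $p_{i,j}$ in the maximum norm, so states with $\tilde p_j[j]<\varepsilon$ have average error less than $\varepsilon$. The remaining states have total prior probability at most $\varepsilon\sum_j(\mu_j+1/K)=2\varepsilon$. The loss is therefore at most $3\varepsilon+o(1)$. ∎

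### Proof of Theorem 2(b)

We may assume $N\ge u>100$. We verify (A.6) with $\varepsilon=u/N$, dropping the agent index. Fix $\theta,\theta'$ and a state $j$ with $h=p_j[j]\ge u/N$. Put $M=N-2$ and $n=\lfloor M/4\rfloor$. Then $n\ge N/5\ge8/h$.

Call a state $k\ne j$ *tall* in $\theta$ if $p_k[k]\ge4/n$, and *short* otherwise. Use the same terms in $\theta'$, with $q_k[k]$.

Apply Lemma 1 to the tall states of each model, taking that model's profiles as the $r_k$ and taking $r=p_j$ both times. This produces at most $4n\le M$ groups in all. By (i), each group satisfies the hypotheses of Lemma 2. Add empty groups until there are exactly $M$, and define

$$\Phi(p)=\prod_G\ell_G(p).$$

This polynomial vanishes at every tall profile of either model.

At $p_j$, a nonexceptional factor is at least $h-2(h/4)=h/2$. At most $16/h$ factors are exceptional, and each is at least $\gamma$. Using $16/h\le18M/u$ and $u\gamma^{18/u}=100$, we get

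$$\Phi(p_j)\ge(h/2)^M\gamma^{16/h}\ge\Big(\frac{u\gamma^{18/u}}{2N}\Big)^M=\Big(\frac{50}N\Big)^M. \tag{A.7}$$

At a short profile $p$, condition (1) gives $p[j]<4/n$, so $|\ell_G(p)|\le4/n+2p[G]$. Each state belongs to at most two groups, so $\sum_Gp[G]\le2$. The arithmetic–geometric mean inequality yields

$$|\Phi(p)|\le\Big(\frac4n+\frac4M\Big)^M\le\Big(\frac{25}N\Big)^M. \tag{A.8}$$

Fix $x\in\mathcal X$, and let $\Psi(p)=\Phi(p)\,p[j]\,(p(x)-q_j(x))$. Each of its $N$ factors is the expectation under $p$ of a function bounded in modulus by 2. Assigning one factor to each agent gives

$$\Big|\sum_k\pi_k\Psi(p_k)-\sum_k\pi'_k\Psi(q_k)\Big|\le2^N\Delta .$$

The tall profiles and $q_j$ contribute zero. By (A.7) and (A.8),

$$\pi_j\,\frac uN\Big(\frac{50}N\Big)^M|p_j(x)-q_j(x)|\le\Big(\frac{25}N\Big)^M(2\mu_j+\Delta)+2^N\Delta .$$

After division, the coefficient of $\mu_j$ is $8N2^{-N}/u\le(u/N)^2$. The coefficient of $\Delta$ depends only on $N$ and $u$. This proves (A.6), and Lemma 3 applies. ∎

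### Proof of Theorem 2(c)

We verify (A.6) again, now evaluating each linear form on a random block of agents. Fix $\theta,\theta'$, a state $j$ with $\tilde p_j[j]\ge\varepsilon$, an agent $i_0$, and an action $x$. Let $\bar p_k$ and $\bar q_k$ be the averages of the profiles over the agents other than $i_0$. Put $\eta=\varepsilon/24$. For large $c_0$, we have $\bar p_j[j]\ge\varepsilon-1/N\ge\varepsilon-\eta$.

Call $k\ne j$ tall in $\theta$ if $\bar p_k[k]\ge\varepsilon/4$, and short otherwise. Do likewise in $\theta'$. Apply Lemma 1 to the tall states of each model, using its averaged profiles, with $r=\bar p_j$, $h=\varepsilon$ and $n=\lceil32/\varepsilon\rceil$. There are $g\le82/\varepsilon$ groups in all.

From the agents other than $i_0$, draw uniformly at random $g+2$ disjoint blocks, each of size

$$b=\lfloor\varepsilon(N-1)/84\rfloor\ge\varepsilon N/100.$$

There is one block $I_G$ for each group, and two more blocks $I'$ and $I''$. Write $p_{I,k}$ for the average of $p_{i,k}$ over a block $I$.

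By Hoeffding's inequality [17], an average of $b$ variables in $[0,1]$ exceeds its mean by more than $\eta$ with probability at most

$$\beta=e^{-2b\eta^2}\le e^{-N\varepsilon^3/28800}.$$

The same holds for downward deviations. It applies both to independent variables and to sampling without replacement.

*The linear forms.* In a group $G$ of $\theta$, call $k$ *regular* if

$$p_{I_G,k}[k]\ge\varepsilon/4-\eta\quad\text{and}\quad p_{I_G,k}[G\setminus\{k\}]\le\varepsilon/16+\eta .$$

Use $q$ for the groups of $\theta'$. Each tall state is irregular with probability at most $2\beta$. The second threshold is half the first, so Lemma 2 applies to the block averages of the regular members of $G$. Call the resulting form $\ell_G$.

Let $\Omega$ be the event that $p_{I,j}[j]\ge\varepsilon-2\eta$ for $I=I''$ and for all $I=I_G$, and that $p_{I_G,j}[G]\le\bar p_j[G]+\eta$ for all $G$. It fails with probability at most $(2g+1)\beta$. On $\Omega$, each nonexceptional group satisfies

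$$\ell_G(p_{I_G,j})\ge\varepsilon-2\eta-2(\varepsilon/4+\eta)=\varepsilon/3.$$

Each exceptional group satisfies $\ell_G(p_{I_G,j})\ge\gamma$.

*The statistic.* Let $F_I$ be the empirical PMF of the actions of block $I$ in one column, and let $\mathcal I(\cdot)$ denote an indicator. Define

$$W=\mathcal I(\Omega)\,\mathcal I\big(F_{I'}[j]\ge\varepsilon/2\big)\,F_{I''}[j]\,\big(\mathcal I(X_{i_0}=x)-q_{i_0,j}(x)\big)\prod_G\ell_G(F_{I_G}).$$

The blocks are independent of the column and $|W|\le2^g$, so $|\mathbb E_\theta W-\mathbb E_{\theta'}W|\le2^g\Delta$. Given the blocks and the status, the factors of $W$ are independent. We bound its mean under each status.

- Under status $j$ of $\theta'$, the mean is zero.
- Under status $j$ of $\theta$, the test on $I'$ fails with probability at most $2\beta$, by one application of Hoeffding's inequality to the block and one to the actions. For large $c_0$ we have $(2g+3)\beta\le1/2$. The mean then has modulus at least $\frac12(\gamma\varepsilon/3)^{g+1}|p_{i_0,j}(x)-q_{i_0,j}(x)|$.
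- Under a tall status $k$, the mean given the blocks is zero whenever $k$ is regular. Under a short status $k$, condition (1) gives $\bar p_k[j]<\varepsilon/4$, so the test on $I'$ passes with probability at most $2\beta$. In both cases $p_{I'',k}[j]\le(N/b)\tilde p_k[j]$, so the mean has modulus at most $2^{g+1}\beta(100/\varepsilon)\tilde p_k[j]$. The same argument applies in $\theta'$.

Summing over the states gives

$$\frac{\pi_j}2\Big(\frac{\gamma\varepsilon}3\Big)^{g+1}|p_{i_0,j}(x)-q_{i_0,j}(x)|\le2^{g+1}\beta\,\frac{100}\varepsilon\,(2\mu_j+\Delta)+2^g\Delta .$$

After division, the logarithm of the coefficient of $\mu_j$ is at most

$$O\Big(\frac1\varepsilon\ln\frac2{\gamma\varepsilon}\Big)-\frac{N\varepsilon^3}{28800},$$

with an absolute implied constant. For large $c_0$ this is at most $2\ln\varepsilon$. The coefficient of $\Delta$ is bounded in terms of $\gamma$ and $\varepsilon$. Hence (A.6) holds, and Lemma 3 applies. ∎

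### Proof of Theorem 3

In Theorem 2(b), $u\sim18\Lambda(\gamma)$ as $\gamma\to0$. The upper bound follows from Theorem 2(a), Theorem 2(b) and $\mathcal E\le1$.

For the lower bound, let $0<\gamma\le\min\{\gamma_0,N^{-4}\}$, with $\gamma_0$ small enough that $\Lambda(\gamma)\ge80$. Take

$$v=\big\lfloor\min\{N,\rho,\Lambda(\gamma)/80\}\big\rfloor\ge\min\{N,\rho,\Lambda(\gamma)\}/160 .$$

On one hand, $\gamma N^3\ln(eN)\le2\gamma N^{7/2}\le2\gamma^{1/8}$. On the other hand, as $\gamma\to0$,

$$9v\ln(2^{11}v)\le\big(9/80+o(1)\big)\ln(1/\gamma),$$

uniformly in $N$ and $\rho$. Since $9/80<1/8$, condition (3) holds once $\gamma_0$ is small enough. Theorem 1 then gives $\mathcal E\ge v/(384N)$.

If $\gamma=0$, apply Theorem 1 with $v=\lfloor\min\{N,\rho\}\rfloor$ and any positive margin that satisfies (3). ∎
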